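\documentclass[sigconf, nonacm]{acmart}

\usepackage{enumitem}
\usepackage{tikz}

\newcommand{\OP}{\texttt{OPT}_{PRBP}}
\newcommand{\OR}{\texttt{OPT}_{RBP}}
\newcommand{\fas}{\mathrm{fas}}
\newcommand{\wid}{\mathrm{width}}

\title{On the Approximability of Red-Blue Pebbling with Partial Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The partial-computing red-blue pebble game (PRBP) models the I/O cost of a computational DAG whose operations can aggregate their inputs one at a time. Papp, Sobczyk and Yzelman~\cite{psy} showed that on $n$-node DAGs, its optimal cost is NP-hard to approximate to an additive term or a multiplicative factor of $n^{1-\varepsilon}$.

We raise the additive bound to $n^{2-\varepsilon}$, already for a fast memory whose size $r$ is a constant depending on $\varepsilon$. We also determine the best possible additive error: $O(n^2/\log n)$ is achievable in polynomial time, and this is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{ZPP}$. For each sufficiently large fixed $r$, the best error is $n^{2-\Theta(1/r)}$ unless $\mathrm{P}=\mathrm{NP}$. These lower bounds persist if the algorithm may use any constant factor more fast memory.

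For multiplicative approximation, we give a randomized algorithm with ratio $O(n\log^{3/2}n)$, and show that under the Small Set Expansion Hypothesis, every ratio in $O(n)$ is NP-hard to achieve. Finally, we prove that it is NP-hard to tell whether partial computations save no I/O at all in a given DAG, or reduce the cost from at least $n^{1-\varepsilon}$ to $2$.
\end{abstract}

\keywords{Red-blue pebble game, partial computation, I/O cost, hardness of approximation}

\maketitle

\section{Introduction}

The running time of a large computation is often determined by the traffic between a small fast memory and a large slow memory. This traffic depends on the order in which the operations are executed, so we would like to find good orders automatically. The standard setting for this question is the red-blue pebble game (\emph{RBP}) of Hong and Kung~\cite{hk}.

The game is played on a directed acyclic graph (DAG) $G=(V,E)$ with $n$ nodes, none of them isolated. Nodes are operations, and edges are data dependencies. Red pebbles stand for values in fast memory, and at most $r$ of them may be in use at once. Blue pebbles stand for values in slow memory. Starting from blue pebbles on the sources, we have to obtain blue pebbles on the sinks. At unit cost, we may \emph{save} a red node (add a blue pebble) or \emph{load} a blue node (add a red pebble). For free, we may delete a red pebble, or \emph{compute} a non-source node whose in-neighbors are all red, making it red too. We consider the one-shot game, where each node is computed only once.

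An operation such as a long sum does not need all of its inputs at the same time. Following an idea of Sobczyk~\cite{sob}, Papp, Sobczyk and Yzelman~\cite{psy} captured this in the partial-computing red-blue pebble game (\emph{PRBP}), where the incoming edges of a node are processed individually. They proved that the optimal cost in PRBP is NP-hard to approximate to an additive term or a multiplicative factor of $n^{1-\varepsilon}$, for any $\varepsilon>0$ \cite[Theorem~7.1]{psy}. However, the cost in PRBP can be quadratic in $n$. Their theorem thus leaves room for an algorithm that always comes within $O(n)$ I/O steps of the optimum.

In this paper, we show that no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$, and we find the correct order of the additive error. We begin with a simple polynomial-time algorithm whose error is $O(n^{2-1/(2r)}/r)$, which is $O(n^2/\log n)$ for every $r$. Our main result is a corresponding lower bound. There is a constant $K$ such that for every sufficiently large fixed $r$, an additive error of $n^{2-K/r}$ is NP-hard to achieve. In particular, this replaces $n^{1-\varepsilon}$ by $n^{2-\varepsilon}$ under the same complexity assumption. With $r=\Theta(\log n)$, a randomized version of the reduction shows that the error must be $\Omega(n^2/\log n)$ unless $\mathrm{NP}=\mathrm{ZPP}$. Both bounds hold on DAGs whose paths have at most $4$ edges, and also against algorithms that get a constant factor more fast memory than the optimum.

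We then turn to multiplicative approximation. We give a randomized algorithm with ratio $O(n\log^{3/2}n)$, so here the exponent in~\cite{psy} is the right one. Assuming the Small Set Expansion Hypothesis, we strengthen the hardness from $n^{1-\varepsilon}$ to $C\cdot n$ for every constant $C$.

Finally, we revisit the other hardness result of~\cite{psy}, which states that it is NP-hard to decide whether PRBP is strictly cheaper than RBP on a given DAG. We show that it is already NP-hard to distinguish equal costs from costs that are as far apart as $2$ and $n^{1-\varepsilon}$.

\section{Related Work}

Hong and Kung~\cite{hk} introduced RBP to prove I/O lower bounds for concrete algorithms. Their method cuts a pebbling into subsequences that each touch few nodes, and it was adapted to PRBP in~\cite{psy}. We use the same kind of decomposition, but with long subsequences and separate accounting of loads and saves, since our reduction cannot afford to lose a fixed constant factor.

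The complexity of finding optimal RBP strategies was studied by Demaine and Liu~\cite{dl} and by Papp and Wattenhofer~\cite{pw}. Carpenter et al.~\cite{crss} gave a bicriteria approximation that uses extra fast memory. B\"ohnlein, Papp and Yzelman~\cite{bpy} proved $n^{1-\varepsilon}$-inapproximability for one-shot RBP, and the PRBP result of~\cite{psy} adapts their construction. That construction makes it hard to decide whether any non-trivial I/O is needed. In our main construction, in contrast, all strategies are expensive, and the hardness lies in a constant fraction of their cost. For a related model with partial computations, Sobczyk~\cite{sob} gave NP-hardness and approximation results with $r=2$.

Our additive algorithm applies the grouping technique of Lupanov~\cite{lup}, also familiar from the Four Russians method~\cite{adkf}. In the other direction, the absence of small dense subgraphs in random graphs goes back to Erd\H{o}s~\cite{erd}, and such properties have been used for I/O lower bounds on sparse matrix products~\cite{gj}. We need a variant where small dense subgraphs are planted, and essentially no others appear.

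The Small Set Expansion Hypothesis (\emph{SSEH}) is due to Raghavendra and Steurer~\cite{rs}. Austrin, Pitassi and Wu~\cite{apw} used it to prove hardness for cutwidth and one-shot black pebbling, and Manurangsi~\cite{man} for biclique problems. We use results from both works in Sections~\ref{sec:mult} and~\ref{sec:compare}. Our additive bounds do not rely on SSEH.

\section{The PRBP model and basic tools}

We recall the game from~\cite{psy}. A red pebble is now either \emph{light}, if slow memory holds the same value, or \emph{dark}, if it does not. Edges are \emph{marked} when they are processed, and we call a node \emph{finished} when all its in-edges are marked. The moves are:
\begin{enumerate}[label=\arabic*), leftmargin=1.5em, topsep=4pt, itemsep=1.5pt]
\item \textsc{save}: turn a dark red pebble into a light red and a blue pebble.
\item \textsc{load}: add a light red pebble to a node with a blue pebble.
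\item \textsc{partial compute}: mark an unmarked edge $(u,v)$, provided that $u$ is finished and red, and $v$ is either red or has no pebble. Afterwards, $v$ holds only a dark red pebble.
\item \textsc{delete}: remove a light red pebble, or remove a dark red pebble from a non-sink node whose out-edges are all marked.
\end{enumerate}
The last rule makes explicit the convention of~\cite{psy} that an unsaved value of a sink is never discarded. Initially, the sources are blue and no edge is marked. In the end, all edges must be marked and all sinks must be blue. At most $r\geq 2$ red pebbles are present at any time, and the cost is the number of saves and loads. We write $\OP(G,r)$ and $\OR(G,r)$ for the optimal costs, omitting the arguments when they are clear.

\subsection{Building strategies from batches}

A state is \emph{clean} if there are no red pebbles, and every source and every node with a marked in-edge is blue. The initial state is clean, and a clean state with all edges marked is terminal. A set $F$ of unmarked edges is \emph{available} if for each $(u,v)\in F$, every in-edge of $u$ is marked or belongs to $F$.

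\begin{lemma} \label{lem:batch}
Let $F$ be available in a clean state. Suppose that its edges have $N$ distinct endpoints, $N'$ of which occur as heads. We can mark $F$ and return to a clean state at cost at most $N+N'$ if $N\leq r$, and at cost $O(N^2/r+N)$ in general.
\end{lemma}

\begin{proof}
If $N\leq r$, load the endpoints that are blue, mark the edges in a topological order of their tails, save the heads, and delete all red pebbles. We call this a \emph{batch}. If $N>r$, split the endpoints along a topological order into $O(N/r)$ blocks of size at most $\lfloor r/2\rfloor$. For $j=1,2,\ldots$ and then for $i=1,\ldots,j$, mark the edges of $F$ from block $i$ to block $j$ as a batch. There are $O(N^2/r^2)$ batches, each is available at its turn, and each costs at most $2r$.
\end{proof}

In particular, a single available edge costs at most $3$.

\subsection{Cutting strategies into windows}

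A \emph{placement} is a step that puts a red pebble on a node that is not red. When a strategy is cut into consecutive subsequences, we call these \emph{windows}. We denote by $U_i$ the set of nodes that are red at some moment of window $i$, including its start, and by $W_i\subseteq U_i$ the set of heads of the edges marked in window $i$. Both endpoints of such an edge lie in $U_i$.

\begin{lemma} \label{lem:window}
Consider a strategy of cost $C$ with $r$ red pebbles.
\begin{enumerate}[label=(\roman*), leftmargin=2em, topsep=4pt, itemsep=1.5pt]
\item It has at most $C+n$ placements.
\item $C\geq |E|/(r-1)-n$.
\item If it is cut into $k$ windows, then
\[ \sum_{i=1}^k \big(|U_i|+|W_i|\big) \, \leq \, C+2n+2rk \, . \]
\end{enumerate}
\end{lemma}

\begin{proof}
A node can only lose its last pebble through the deletion of a dark red pebble. All its incident edges are marked by then, so it never receives a pebble again. Hence each node has at most one placement that is not a load, and at most one dark deletion. This gives (i).

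For (ii), consider the moment just after an edge is marked, and charge the edge to the most recent placement on either of its endpoints. Both endpoints were red just after that placement. Each placement is therefore charged at most $r-1$ times.

For (iii), $|U_i|$ is at most $r$ plus the number of placements in window $i$. Thus $\sum_i |U_i|$ is at most $rk+n$ plus the number of loads. Each node of $W_i$ becomes dark red in window $i$. It is then saved in this window, or its dark pebble is deleted in this window, or it is still red at the end. Thus $\sum_i|W_i|$ is at most $rk+n$ plus the number of saves.
\end{proof}

\section{An additive approximation algorithm}

We first show that the bound in Lemma~\ref{lem:window}(ii) can always be met up to a subquadratic term. We may assume $r\leq n$, since $n$ red pebbles already hold the entire DAG.

\begin{theorem} \label{th:alg}
Given $G$ and $2\leq r\leq n$, we can find in deterministic polynomial time a PRBP strategy of cost at most
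\[ \OP+O\!\left(\frac{n^{2-1/(2r)}}{r}\right) \, \leq \, \OP+O\!\left(\frac{n^2}{\log n}\right) , \]
where the hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $k=r-1$ and $x=n^{1/(2k)}$. If $x<2e$, then Lemma~\ref{lem:batch} with $F=E$ gives a total cost of $O(n^2/r)=O(n^{2-1/(2r)}/r)$.

Otherwise, let $b=\lfloor kx/e\rfloor$. Then $2k\leq b\leq x^k=\sqrt{n}$, and a set of size $b$ has at most $(eb/k)^k\leq\sqrt n$ subsets of size at most $k$. Split $V$ along a topological order into $\lceil n/b\rceil$ blocks of size at most $b$. We finish the blocks one after the other.

Let $B$ be the current block. For each earlier node $u$, partition its $d_B(u)$ out-neighbors in $B$ into $\lceil d_B(u)/k\rceil$ groups of size at most $k$. Then handle each distinct group $S\subseteq B$ as follows. Load the blue nodes of $S$. For every $u$ that has $S$ among its groups, load $u$, mark its edges into $S$, and delete its red pebble. Finally, save the nodes of $S$ and delete their red pebbles. This uses at most $k+1=r$ red pebbles, and the cost over all groups in $B$ is at most
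\[ \sum_u \left\lceil \frac{d_B(u)}{k}\right\rceil+2k\sqrt n \, \leq \, \sum_u \frac{d_B(u)}{k}+2n \, . \]
The edges within $B$ are then marked one by one, at cost at most $3b^2/2\leq 2n$. The total cost is at most $|E|/k+4n\lceil n/b\rceil$. By Lemma~\ref{lem:window}(ii), this exceeds the optimum by $O(n^2/b)=O(n^{2-1/(2r)}/r)$.

The second bound follows from $n^{1/(2r)}\geq (\ln n)/(2r)$.
\end{proof}

\section{Hardness of additive approximation} \label{sec:hard}

The algorithm above uses an arbitrary topological order. Our main theorem shows that its worst-case error is nonetheless essentially the best possible.

\begin{theorem} \label{th:main}
For every integer $A\geq 1$, there are constants $K,r_0,c>0$ with the following property. Consider the problem of distinguishing
\[ \OP(G,r)\leq T \quad\text{from}\quad \OP(G,Ar)\geq T+\Gamma \, , \]
given $r$, $T$ and a DAG $G$ whose paths have at most $4$ edges.
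\begin{enumerate}[label=(\alph*), leftmargin=2em, topsep=4pt, itemsep=1.5pt]
\item For every fixed $r\geq r_0$, the problem is NP-hard with $\Gamma=n^{2-K/r}$.
\item With $r=\Theta(\log n)$ and $\Gamma=c\cdot n^2/\log n$, it has no deterministic polynomial-time algorithm unless $\mathrm{NP}=\mathrm{ZPP}$.
\end{enumerate}
\end{theorem}

For $A=1$, an estimate of the optimum with error below $\Gamma/2$ solves this problem. Together with Theorem~\ref{th:alg}, we obtain the following.

\begin{corollary}
For every $\varepsilon>0$, it is NP-hard to approximate $\OP$ to an additive term of $n^{2-\varepsilon}$. The best additive error achievable in polynomial time is $n^{2-\Theta(1/r)}$ for each sufficiently large fixed $r$ if $\mathrm{P}\neq\mathrm{NP}$, and it is $\Theta(n^2/\log n)$ for unrestricted $r$ if $\mathrm{NP}\neq\mathrm{ZPP}$.
\end{corollary}

We reduce from the feedback arc set problem. Given an ordering of the vertices of a digraph $H$, an arc $(u,v)$ is \emph{backward} if $v$ precedes $u$, and \emph{forward} otherwise. Let $\fas(H)$ be the minimum number of backward arcs over all orderings. We use the APX-hardness of the maximum acyclic subgraph problem in its standard gap form.

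\begin{lemma}[\cite{py,almss}] \label{lem:fas}
There is a constant $\delta\in(0,1)$ such that, given a digraph $H$ with $m$ arcs and an integer $f$, it is NP-hard to distinguish $\fas(H)\leq f$ from $\fas(H)\geq f+\delta m$.
\end{lemma}

We may assume that $H$ has no loops or isolated vertices. By taking disjoint copies, we may also assume that $m$ exceeds any given constant.

The idea is to represent each arc by many gadgets of $4t$ nodes, where $t\approx r/4$. A gadget costs about $6t$ if its arc is forward, and about $7t$ if it is backward. Disjoint gadgets would only give a gap linear in $n$. We therefore draw the gadgets at random from common pools of nodes, so that each node is reused polynomially many times. The main task is to show that a strategy gains almost nothing from these overlaps.

\subsection{The construction}

Fix an integer constant $L\geq\max(5A,\,1050/\delta)$. The construction has an integer parameter $t$ with $720L^6\leq t\leq\sqrt m$. We set
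\[ s=L^2t, \quad \theta=\big\lceil 3m^{24L^2/t}\big\rceil, \quad J=\left\lfloor\frac{m^{19}}{L^4\theta}\right\rfloor, \quad M=mJ . \]
A \emph{pool of height $h$} consists of $t$ disjoint \emph{columns} of $h$ nodes each. The DAG $G$ has the following nodes:
\begin{itemize}[leftmargin=1.5em, topsep=4pt, itemsep=1.5pt]
\item two pools $P$ and $Q$ of height $m^{10}$,
\item two pools $X_a$ and $Y_a$ of height $m^9$ for each arc $a$ of $H$,
\item the vertices of $H$, which we call \emph{hubs}.
\end{itemize}
For each arc $a=(u,v)$, we add \emph{control edges} from $u$ to all nodes of $X_a$, and from all nodes of $Y_a$ to $v$.

Each arc $a$ also has $J$ \emph{gadgets}, so there are $M$ gadgets in total. A gadget $g$ of $a$ selects one node from every column of $P$, $Q$, $X_a$ and $Y_a$. This gives four sets $P_g,Q_g,X_g,Y_g$ of size $t$, and we also write $g$ for their union. The \emph{edges of $g$} are
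\[ (P_g\times Y_g)\,\cup\,(P_g\times Q_g)\,\cup\,(X_g\times Q_g) \, ; \]
see Figure~\ref{fig:gadget}. We add these to $G$, keeping a single copy of an edge that belongs to several gadgets. Finally, we discard the isolated nodes of $P$ and $Q$.

\begin{figure}
\centering
\begin{tikzpicture}[blk/.style={draw, thick, minimum width=26pt, minimum height=16pt}, hub/.style={draw, circle, inner sep=2.5pt}]
\node[blk] (P) at (0pt,45pt) {$P_g$};
\node[blk] (X) at (0pt,0pt) {$X_g$};
\node[blk] (Y) at (85pt,45pt) {$Y_g$};
\node[blk] (Q) at (85pt,0pt) {$Q_g$};
\node[hub] (u) at (-50pt,0pt) {$u$};
\node[hub] (v) at (135pt,45pt) {$v$};
\begin{scope}[very thick, arrows=-stealth]
\draw (P) -- (Y);
\draw (P) -- (Q);
\draw (X) -- (Q);
\end{scope}
\begin{scope}[thick, densely dashed, arrows=-stealth]
\draw (u) -- (X);
\draw (Y) -- (v);
\end{scope}
\end{tikzpicture}
\caption{A gadget of the arc $(u,v)$. Each box has $t$ nodes, solid arrows are complete bipartite graphs, and dashed arrows are control edges. The solid edges can form one batch only if $u$ is finished before $v$.}
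\label{fig:gadget}
\end{figure}

Every edge goes forward in the sequence $P$, $\bigcup_a Y_a$, hubs, $\bigcup_a X_a$, $Q$. Hence $G$ is acyclic, and its paths have at most $4$ edges. Both before and after discarding isolated nodes, the number of nodes satisfies
\begin{equation} \label{eq:size}
2tm^{10} \, \leq \, n \, \leq \, 5tm^{10} \, \leq \, m^{11} .
\end{equation}
Since $3\leq\theta\leq 4m$, for $m$ large enough in terms of $L$ we also have $s\leq m$ and
\begin{equation} \label{eq:param}
\frac{m^{20}}{2L^4\theta}\leq M\leq\frac{m^{20}}{L^4\theta}, \qquad n\leq\frac{tM}{L}, \qquad 2m+1\leq\frac{M}{L^2} .
\end{equation}

It remains to specify how the gadgets select their nodes.

\begin{definition}
The gadgets are \emph{scattered} if any two of them share at most $5$ nodes, and every set $U$ of at most $s$ nodes satisfies:
\begin{enumerate}[label=(S\arabic*), leftmargin=2.5em, topsep=4pt, itemsep=1.5pt]
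\item at most $t^2$ gadgets have an edge with both endpoints in $U$;
\item the sum of $|g\cap U|$ over the gadgets $g$ with $|g\cap U|\geq 3$ is at most $12s$.
\end{enumerate}
\end{definition}

\begin{lemma} \label{lem:scatter}
If all selections are uniform and independent, then the gadgets are scattered with probability at least $1/2$. For constant $t$, scattered gadgets can be found in deterministic polynomial time.
\end{lemma}

The proof is a moment calculation, which we give in Appendix~\ref{app:scatter}.

\subsection{From orderings to pebblings}

\begin{lemma} \label{lem:upper}
For any selection of the gadgets and any $r\geq 4t$, we have
\[ \OP(G,r) \, \leq \, tJ\cdot(6m+\fas(H))+3n \, . \]
\end{lemma}

\begin{proof}
Go through the hubs in an optimal ordering of $H$, always skipping edges that are already marked. At hub $w$, do the following.

First, consider each gadget $g$ of each arc $a$ entering $w$. If $a$ is forward, then $X_a$ was finished at an earlier hub, and we mark the edges of $g$ as one batch. By Lemma~\ref{lem:batch}, this costs at most $4t+2t=6t$. If $a$ is backward, we only mark $P_g\times Y_g$, at cost at most $3t$.

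Now $Y_a$ is finished for every arc $a$ entering $w$. We mark the control edges into $w$ and then those out of $w$, one at a time. This finishes $X_a$ for every arc $a$ leaving $w$.

Lastly, for each gadget $g$ of a backward arc leaving $w$, we mark $(P_g\cup X_g)\times Q_g$ as one batch, at cost at most $4t$.

Altogether, a gadget costs at most $6t$ if its arc is forward, and at most $7t$ otherwise. The $2tm^{10}\leq n$ control edges cost at most $3$ each.
\end{proof}

\subsection{From pebblings to orderings}

\begin{lemma} \label{lem:lower}
If the gadgets are scattered, then
\[ \OP(G,Lt) \, \geq \, tJ\cdot(6m+\fas(H))-522\cdot\frac{tM}{L} \, . \]
\end{lemma}

\begin{proof}
Consider a strategy of cost $C$ with $Lt$ red pebbles. We may assume $C\leq 7tM$, since otherwise the bound holds. By Lemma~\ref{lem:window}(i) and~\eqref{eq:param}, there are at most $8tM$ placements.

Order the hubs by the time when they become finished, with the hubs that are sources coming first. Let $b_g=1$ if the arc of gadget $g$ is backward in this ordering, and $b_g=0$ otherwise. Then $\sum_g b_g\geq J\cdot\fas(H)$.

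We cut the strategy after every $(s-Lt)$-th placement, and also after every step that finishes a hub. Each window then has $|U_i|\leq s$. There are at most $2m$ hubs, so the number of windows is
\begin{equation} \label{eq:k}
k \, \leq \, \frac{8M}{L^2-L}+2m+1 \, \leq \, \frac{10M}{L^2} \, .
\end{equation}
In window $i$, give node $v$ the weight $\omega_i(v)=2$ if $v\in W_i$, weight $1$ if $v\in U_i\setminus W_i$, and weight $0$ otherwise. The weight of a set is the sum over its nodes, so $\omega_i(V)=|U_i|+|W_i|$. We call a gadget $g$ \emph{heavy} in window $i$ if $|g\cap U_i|\geq t/L$, and define its \emph{charge} as
\[ \chi(g) \, = \sum_{i\,:\;g\text{ is heavy in }i}\omega_i(g) \, . \]

\emph{The total charge is not much more than $C$.} As $t/L\geq 3$, property (S2) allows at most $12s/(t/L)=12L^3$ heavy gadgets in a window. The intersection of any two has weight at most $10$. By inclusion-exclusion, the weights of the heavy gadgets in window $i$ add up to at most
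\[ \omega_i(V)+10\cdot\frac{(12L^3)^2}{2} \, = \, \omega_i(V)+720L^6 \, \leq \, \omega_i(V)+t \, . \]
Summing over the windows and applying Lemma~\ref{lem:window}(iii), we get
\begin{equation} \label{eq:total}
\sum_g\chi(g) \, \leq \, C+2n+3Ltk \, .
\end{equation}

\emph{Few edges are marked outside heavy windows.} An edge of $g$ is \emph{stray for $g$} if it is marked in a window where $g$ is not heavy. Let $\sigma_g t^2$ be the number of edges that are stray for $g$. An edge shared by several gadgets is counted separately for each of them.

Fix a window $i$. A gadget with $|g\cap U_i|=2$ has at most one edge within $U_i$, so by (S1), such gadgets contribute at most $t^2$ stray edges in this window. A gadget with $z=|g\cap U_i|$ and $3\leq z<t/L$ contributes at most $z^2/2\leq zt/(2L)$. By (S2), these contributions add up to at most $6st/L=6Lt^2$. Hence
\begin{equation} \label{eq:stray}
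\sum_g\sigma_g \, \leq \, 7Lk \, .
\end{equation}

\emph{Each gadget has a large charge.} Fix a gadget $g$ of an arc $(u,v)$. Choose $p\in P_g$, $q\in Q_g$, $x\in X_g$ and $y\in Y_g$ uniformly and independently. Let $R$ be the total weight of these four nodes over the windows where $g$ is heavy, so that $\mathbb{E}[R]=\chi(g)/t$. Let $i_1$, $i_2$, $i_3$ be the windows where $(p,y)$, $(p,q)$, $(x,q)$ are marked, respectively. Each edge of $g$ is one of these three with probability $1/t^2$. Thus with probability at least $1-\sigma_g$, none of them is stray for $g$.

Assume that this happens. Then $y$ has weight $2$ in window $i_1$, the nodes $p$ and $q$ have weights $1$ and $2$ in window $i_2$, and $x$ has weight at least $1$ in window $i_3$. Hence $R\geq 6$.

If $b_g=1$, then $v$ is finished before $u$. Due to the control edges, $(p,y)$ is marked before $v$ is finished, and $(x,q)$ is marked after $u$ is finished. We made a cut when $v$ was finished, so $i_1\neq i_3$. If $i_1\neq i_2$, then $p$ has positive weight in a second window; otherwise $i_3\neq i_2$, and the same holds for $q$. In both cases $R\geq 7$. Since $R$ is never negative, we conclude that
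\[ \chi(g) \, \geq \, t\,(6+b_g)(1-\sigma_g) \, \geq \, t\,(6+b_g-7\sigma_g) \, . \]

Summing this over all gadgets and using \eqref{eq:total} and \eqref{eq:stray} gives
\[ C \, \geq \, tJ\cdot(6m+\fas(H))-52Ltk-2n \, . \]
By \eqref{eq:k} and \eqref{eq:param}, we have $52Ltk+2n\leq 522\,tM/L$.
\end{proof}

\subsection{Choosing the memory size}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take an instance $(H,f)$ from Lemma~\ref{lem:fas}, let $4t\leq r\leq 5t$, and set $T=tJ(6m+f)+3n$. If $\fas(H)\leq f$, then $\OP(G,r)\leq T$ by Lemma~\ref{lem:upper}. Suppose that $\fas(H)\geq f+\delta m$ and the gadgets are scattered. Since $Ar\leq Lt$, Lemma~\ref{lem:lower} together with \eqref{eq:size} and \eqref{eq:param} gives
\begin{equation} \label{eq:gap}
\begin{split}
\OP(G,Ar)-T \, &\geq \, \Big(\delta-\frac{525}{L}\Big)\,tM \\
&\geq \, \frac{\delta\, tM}{2} \, \geq \, \frac{\delta}{100L^4}\cdot\frac{n^2}{t\,\theta} \, .
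\end{split}
\end{equation}

For (a), let $r_0=2880L^6$ and $t=\lfloor r/4\rfloor$. As $t$ is constant, Lemma~\ref{lem:scatter} makes the reduction deterministic. From $m^{10}\leq n$ and $t\geq r/5$ we get $\theta\leq 4n^{12L^2/r}$. For large enough $m$, the gap in \eqref{eq:gap} is thus at least $n^{2-K/r}$ with $K=13L^2$.

For (b), let $t=\lceil\log_2 m\rceil$ and $r=4t=\Theta(\log n)$, and select the gadgets at random. Now $\theta\leq 4\cdot 2^{24L^2}$ is bounded by a constant, so the gap in \eqref{eq:gap} is at least $c\cdot n^2/\log n$ for some $c>0$. A yes-instance is always mapped to a yes-instance, and a no-instance is mapped to a no-instance with probability at least $1/2$. A polynomial-time algorithm would therefore give $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.
\end{proof}

\section{Multiplicative approximation} \label{sec:mult}

Given Theorem~\ref{th:main}, one might expect that the multiplicative hardness can also be raised to almost $n^2$. We show that instead, the best ratio is close to linear.

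\subsection{An algorithm}

\begin{theorem} \label{th:multalg}
A PRBP strategy of cost $O(n\log^{3/2}n)\cdot\OP$ can be found in randomized polynomial time.
\end{theorem}

We use a known result on one-shot black pebbling. The \emph{register cost} of a topological order is the maximum, over all prefixes, of the number of nodes in the prefix that have an out-neighbor outside it. In an $N$-node DAG, an order whose register cost is within a factor $O(\log^{3/2}N)$ of the minimum can be found in randomized polynomial time. This combines~\cite{rak} and~\cite{acmm}, as observed in~\cite[Section~1.4]{apw}.

\begin{proof}
An ordering of $E$ is \emph{valid} if the in-edges of each node precede its out-edges. A node is \emph{active} at all positions from its first to its last incident edge, inclusive. The \emph{width} of the ordering is the maximum number of nodes active at one position.

The marking order of an optimal strategy is valid, and has width at most $r+\OP$. Indeed, just after an edge is marked, its endpoints are red. Every other active node has both a marked and an unmarked incident edge, so it is either red or has to be loaded later.

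Define a DAG $G^*$ with one node for each edge of $G$, and an arc from $(u,v)$ to $(v,v')$ for all such pairs of edges. For each $v\in V$, add $|E|$ source nodes, called copies of $v$, each with arcs to all edges incident to $v$. From a valid ordering of width $w$, we get a topological order of $G^*$ with register cost at most $|E|(w+1)$ by inserting the copies of each node just before its first edge. Conversely, a topological order of $G^*$ with register cost $z$ induces a valid ordering of width at most $z/|E|$, because the prefix just before an edge counts all copies of all nodes active at this edge. Hence we can find a valid ordering of width $w=O(\log^{3/2}n)\cdot(r+\OP)$, where $2\leq w\leq n$.

Cut this ordering greedily into maximal pieces with at most $3w$ endpoints. Each piece but the last has at least $3w-1$ endpoints. At most $w$ of them occur in earlier pieces, since all such nodes are active at the first edge of the piece. There are thus $O(n/w)$ pieces. We mark them in order with Lemma~\ref{lem:batch}, at total cost
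\[ O(n/w)\cdot O(w^2/r+w) \, = \, O(nw/r+n) \, , \]
which is $O(n\log^{3/2}n)\cdot\OP$.
\end{proof}

\subsection{Hardness of every linear factor}

SSEH~\cite{rs} asserts that for every $\eta>0$, there is a $\mu>0$ such that it is NP-hard to decide whether a regular graph has a set containing a $\mu$ fraction of the vertices with edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$.

\begin{theorem} \label{th:multhard}
Assuming SSEH, for every constant $C$ it is NP-hard to distinguish $\OP=2$ from $\OP>C\cdot n$.
\end{theorem}

We start from the following result of Manurangsi.

\begin{lemma}[{\cite[Lemma~4]{man}}] \label{lem:man}
Assuming SSEH, for every $\varepsilon>0$ it is NP-hard to distinguish the following cases for a hypergraph.
\begin{itemize}[leftmargin=1.5em, topsep=4pt, itemsep=1.5pt]
\item Yes: the vertices can be split into two halves $T_0,T_1$, each of which fully contains at least a $1/2-\varepsilon$ fraction of the hyperedges.
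\item No: every set of at most half of the vertices fully contains at most an $\varepsilon$ fraction of the hyperedges.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:multhard}]
Let $C\geq 1$ be an integer. Choose $d$ with $2^d>672C$, let $k_0=2C\cdot 2^d$, and choose $\varepsilon>0$ so small that
\[ (1/2+\varepsilon)^d+2d\varepsilon\leq 2^{1-d} \quad\text{and}\quad 2^{k_0}d\varepsilon\leq 1/2 \, . \]
Let $\mathcal{E}$ be the family of (non-empty) hyperedges in an instance of Lemma~\ref{lem:man}. We may assume $|\mathcal{E}|\geq 4$. Let $N=|\mathcal{E}|^d$. Two tuples of hyperedges are \emph{related} if they intersect in every coordinate.

Our DAG has a left and a right node for each tuple in $\mathcal{E}^d$, with an edge from a left to a right node whenever their tuples are related. We add a source with edges to all left nodes, and a sink with edges from all right nodes. Thus $n=2N+2\leq 3N$. We set $r=\lfloor 6N/2^d\rfloor$, so that $r\geq 5N/2^d\geq 4N/2^d+2$.

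In the yes case, each $\tau\in\{0,1\}^d$ defines a class: the tuples whose $j$-th entry lies within $T_{\tau_j}$ for all $j$. A class has at most $(1/2+\varepsilon)^dN$ tuples, at most $2d\varepsilon N$ tuples are unclassified, and tuples of different classes are unrelated. Reserve red pebbles for the source, the sink, and all unclassified nodes. Load the source, compute the unclassified left nodes, and mark their edges to unclassified right nodes. Then for each class in turn, mark all edges incident to its nodes in topological order, and delete its pebbles. Finally, mark the remaining edges into the sink, and save it. This costs $2$ and uses at most $4N/2^d+2\leq r$ red pebbles.

In the no case, we claim that any two subsets of $\mathcal{E}^j$ of density above $j\varepsilon$ contain a related pair, one tuple from each. For $j=1$, the unions of the two families would otherwise be disjoint, so one of them would have at most half of the vertices, a contradiction. For $j>1$, in each of the two subsets, more than an $\varepsilon$ fraction of the possible first entries have a fiber of density above $(j-1)\varepsilon$. We pick two such entries that intersect, and apply induction to their fibers.

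Now suppose that a strategy costs at most $Cn$. It has at most $6CN$ placements. Cutting after every $r$-th placement gives $k\leq 6CN/r+1\leq k_0$ windows, with $|U_i|\leq 2r$ and $\sum_i|U_i|\leq 14CN$. The \emph{signature} of a node $v$ is the set $\{i : v\in U_i\}$. Call a left or right node \emph{typical} if more than $d\varepsilon N$ nodes on its side have the same signature. By the choice of $\varepsilon$, each side has at least $N/2$ typical nodes.

Some typical left node then has a signature of size at most $28C$. The corresponding sets $U_i$ contain at most $56Cr<N/2$ nodes in total, so some typical right node has a disjoint signature. By the claim, there is an edge between two nodes with these two signatures. Its endpoints are never red in the same window, so it is never marked, a contradiction.
\end{proof}

\section{On the gap between the two games} \label{sec:compare}

By \cite[Theorem~4.8]{psy}, it is NP-hard to decide whether $\OP<\OR$. In that reduction, the two costs differ by at most a constant. We show that the question stays hard when the possible gain is almost linear.

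\begin{theorem} \label{th:compare}
Consider instances where $\OP=2$ and all in-degrees are below $r$. For every $\varepsilon>0$, it is NP-hard to distinguish $\OR=2$ from $\OR\geq n^{1-\varepsilon}$ on such instances. Assuming SSEH, the same holds with $c\cdot n$ in place of $n^{1-\varepsilon}$, for some constant $c>0$.
\end{theorem}

In a vertex ordering of a loopless undirected multigraph $H$, an edge with endpoints at positions $a<b$ \emph{covers} the positions $a,\ldots,b$. Let $\wid(H)$ be the minimum, over all orderings, of the maximum number of edges covering one position. This is a close relative of cutwidth, and we derive the following from known results in Appendix~\ref{app:width}.

\begin{lemma} \label{lem:width}
Given $H$ with $m$ edges and an integer $k$, it is NP-hard to decide whether $\wid(H)\leq k$. Assuming SSEH, there is a $\gamma>0$ such that it is NP-hard to distinguish $\wid(H)\leq k$ from $\wid(H)\geq k+\gamma m$.
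\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:compare}]
Let $H$ have $N$ vertices, none of them isolated. We may assume that all degrees are at most $k$, since otherwise $\wid(H)>k$. We use the incidence DAG of $H$ as in~\cite{apw}, but with the edges replicated and fed from a single source.

Let $D\geq 2N+4$ be an integer. The DAG consists of a source, a sink, the vertices of $H$, and $D$ \emph{copies} of each edge of $H$. A copy of the edge $uv$ has an in-edge from the source, and out-edges to $u$ and $v$. Each vertex has an edge to the sink. Thus $n=Dm+N+2\leq 2Dm$. We set $r=Dk+N+2$, which exceeds all in-degrees.

In PRBP, we keep the source and the vertices in fast memory. We compute the copies one at a time, aggregating each into its two out-neighbors and deleting it. Then we compute and save the sink. This needs at most $N+3\leq r$ red pebbles, so $\OP=2$.

In RBP, suppose first that $\wid(H)\leq k$. Compute the vertices in an optimal ordering, keeping the source and all computed vertices red. Compute the copies of each edge just before its first endpoint, and delete them after its second endpoint. At most $Dk$ copies are red at any time, so $\OR=2$.

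Suppose now that $\wid(H)>k$. Any RBP strategy computes the vertices in some order, where some position is covered by at least $\wid(H)$ edges. When the vertex at this position is computed, all copies of these edges have already been computed. Each of them is either red, or has an uncomputed out-neighbor and must be loaded later. Hence
\begin{align*}
\OR \, &\geq \, D\cdot\wid(H)-r \\
&\geq \, \frac{D}{2}\,(\wid(H)-k) \, \geq \, \frac{\wid(H)-k}{4m}\cdot n \, .
\end{align*}
Choosing a polynomially large $D\geq(4m)^{1/\varepsilon}$ makes this at least $n^{1-\varepsilon}$. If $\wid(H)\geq k+\gamma m$, it is at least $\gamma n/4$.
\end{proof}

\section{Conclusion and discussion}

Unless $\mathrm{NP}=\mathrm{ZPP}$, the best additive error for PRBP is $\Theta(n^2/\log n)$, and it is attained by an algorithm that does not optimize the order of the nodes at all. The worst case occurs at logarithmic memory size. With a much smaller memory, all but $o(n^2/\log n)$ of the cost is determined by the number of edges, and with a much larger memory, the whole cost is $o(n^2/\log n)$.

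Our constants are very large, and we made no attempt to optimize them. The DAGs in Section~\ref{sec:hard} also have in-degrees above $r$, so Theorem~\ref{th:main} concerns instances that can only be pebbled with partial computations.

Two questions remain. The first is whether Theorem~\ref{th:main}(b) holds under $\mathrm{P}\neq\mathrm{NP}$; a deterministic polynomial-time construction of scattered gadgets for $t=\Theta(\log m)$ would suffice. The second concerns the multiplicative ratio, where we do not improve the bound $n^{1-\varepsilon}$ under $\mathrm{P}\neq\mathrm{NP}$ alone. Recent progress on the hardness of width parameters~\cite{bon} might help to remove SSEH from Theorem~\ref{th:multhard}.

\appendix

\section{Further proof details}

\subsection{Proof of Lemma~\ref{lem:scatter}} \label{app:scatter}

We work with the node set before isolated nodes are discarded. Let $B_U$ and $Z_U$ denote the quantities bounded in (S1) and (S2). Both are monotone in $U$, so it suffices to consider sets of size exactly $s$. By~\eqref{eq:size}, there are at most $m^{11s}$ such sets. Let $I$ be the number of pairs of gadgets that share at least $6$ nodes, and define
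\[ \Phi \, = \, I+\sum_{|U|=s}\Big(\theta^{\,B_U-t^2}+m^{\,Z_U-12s}\Big) \, . \]
If $\Phi<1$, then the gadgets are scattered. We bound the expectation of each kind of term.

A fixed pair in $P\times Q$ is an edge of $M\cdot m^{-20}$ gadgets in expectation. For a pair in $P\times Y_a$ or $X_a\times Q$, the expectation is $J\cdot m^{-19}$, which is the same number. No other pair can be a gadget edge. Thus $B_U$ is a sum of independent indicators, one for each gadget, and by~\eqref{eq:param},
\[ \mathbb{E}[B_U] \, \leq \, \frac{s^2}{2}\cdot\frac{M}{m^{20}} \, \leq \, \frac{t^2}{2\theta} \, . \]
Since $\theta\geq 3$, this gives
\[ \mathbb{E}\big[\theta^{B_U}\big] \, \leq \, e^{(\theta-1)\mathbb{E}[B_U]} \, \leq \, e^{t^2/2} \, \leq \, \theta^{\,t^2/2} \, . \]
By the choice of $\theta$, we get $\mathbb{E}[\theta^{B_U-t^2}]\leq\theta^{-t^2/2}\leq m^{-12L^2t}=m^{-12s}$.

Next, any $j$ given nodes all belong to a gadget $g$ with probability at most $m^{-9j}$. As $s\leq m$, we have
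\begin{equation} \label{eq:tail}
\Pr\big[\,|g\cap U|\geq j\,\big] \, \leq \, s^j m^{-9j} \, \leq \, m^{-8j} .
\end{equation}
The variable $m^{Z_U}$ is a product of $M\leq m^{20}$ independent factors, one for each gadget. Each factor has expectation at most $1+\sum_{j\geq 3}m^{-7j}\leq 1+2m^{-21}$. Hence $\mathbb{E}[m^{Z_U}]\leq e^{2/m}\leq 2$.

Finally, a gadget has $4t\leq s$ nodes. By~\eqref{eq:tail}, two given gadgets share at least $6$ nodes with probability at most $m^{-48}$, so $\mathbb{E}[I]\leq m^{-8}$. Altogether,
\[ \mathbb{E}[\Phi] \, \leq \, m^{-8}+m^{11s}\cdot 3m^{-12s} \, < \, 1/2 \, , \]
and the first claim follows from Markov's inequality.

For constant $t$, we apply the method of conditional expectations. Now $s$ is constant, so $\Phi$ has polynomially many terms, and each gadget has at most $m^{40t}$ possible selections. Suppose that some gadgets are already fixed. The conditional expectations of $\theta^{B_U}$ and $m^{Z_U}$ are products of one rational factor for each gadget, and each factor can be computed by enumerating the selections of that gadget. The conditional expectation of $I$ is computed by enumerating the selections of each pair of gadgets. All these numbers have polynomial bit length. We can therefore fix the gadgets one by one in polynomial time without increasing the conditional expectation of $\Phi$, and we end with $\Phi<1$. \qed

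\subsection{Proof of Lemma~\ref{lem:width}} \label{app:width}

For the first claim, we reduce from minimum bisection, which is NP-hard~\cite{gjs}. We use the familiar device of adding a heavy complete graph. Let $H_0$ have $2\nu$ vertices and $m_0\geq 1$ edges. Form $H$ by adding a new vertex $z$, and then $m_0$ further parallel edges between every pair of the $2\nu+1$ vertices.

In any ordering, position $i$ is covered by exactly $m_0\cdot(i(2\nu+2-i)-1)$ added edges. This number is largest at $i=\nu+1$, and it is smaller by at least $m_0$ elsewhere. Hence the middle position is always covered by the largest number of edges.

By symmetry, assume that $z$ is in one of the first $\nu+1$ positions. These positions then contain exactly $\nu$ vertices of $H_0$, and every edge of $H_0$ crossing this bisection covers the middle position. If $z$ itself is in the middle, then no other edge of $H_0$ covers it. Therefore $\wid(H)$ equals $m_0((\nu+1)^2-1)$ plus the size of a minimum bisection of $H_0$.

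For the second claim, recall that cutwidth is defined like $\wid(H)$, except that it counts the edges crossing the gap between two consecutive positions. An edge covers a position exactly if it crosses one of the adjacent gaps, so $\wid(H)$ lies between the cutwidth and twice the cutwidth. By \cite[Theorem~4.1]{apw}, there are constants $c_1,c_2>0$ such that under SSEH, for every sufficiently small $\eta>0$, it is NP-hard to distinguish cutwidth at most $c_1\eta m$ from cutwidth at least $c_2\sqrt{\eta}\,m$. We fix $\eta$ so that $\gamma=c_2\sqrt\eta-2c_1\eta>0$, and set $k=\lfloor 2c_1\eta m\rfloor$. \qed

\end{document}
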